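\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE\bf Regularized Quadratic Convolutional Networks Are Banded
Networks up to a Power of $\log\log f$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without regularization, a 2-layer quadratic convolutional network is equivalent to a fully connected quadratic network with a banded weight matrix. This paper asks how much of the equivalence survives regularization, when the two networks penalize the same matrix by different norms. For 1D signals the norms agree within a factor of 3. For images, and in every higher dimension, their worst-case ratio lies between two positive powers of $\log\log f$, where $f$ is the filter width. The main result is the upper bound. It holds for every input size and number of channels, and it replaces the power of $\log f$ given by triangular truncation. It also shows that a finite multilevel Toeplitz matrix with matrix entries can be extended to an infinite one while losing only a power of $\log\log f$ in norm. The exact exponent is left open.
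\end{abstract}

\section{INTRODUCTION}
Quadratic neural networks (QNNs) are attractive in system theory because they can be trained to global optimality and then analyzed through an explicit quadratic form. The authors of \cite{BP} gave convex programs for the regularized training of both QNNs and quadratic convolutional networks (CQNNs). The convolutional program has separate matrix variables for each patch of the input. The authors of \cite{YR} showed that, when the regularization weight is zero, these can be merged into one banded matrix. A CQNN is then a QNN with a prescribed zero pattern. They also add a ridge penalty to the merged problem, and point out that it is not the penalty of the original network.

This paper asks whether a \emph{regularized} CQNN is still a \emph{regularized} QNN with the same zero pattern. The QNN penalizes its matrix by the nuclear norm. The CQNN penalizes it by the least total nuclear norm of a splitting into patches. Let $\Lambda_D(f)$ be the largest ratio of the second penalty to the first, for $D$-dimensional data and filters of side $f\ge4$. It will be shown that $\Lambda_1(f)\le3$, whereas for $D\ge2$
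\begin{equation}\label{main}
\tfrac18(\log_2\log_2f)^{1/2}\le\Lambda_D(f)\le C_D(\log_2\log_2f)^{(D-1)(2D+1)} .
\end{equation}
For images the exponent is therefore between $1/2$ and $5$.

Regularizers induced by ReLU and linear convolutional networks were studied in \cite{EP,JRG}, but the work closest to (\ref{main}) is in operator theory. The 1D bound follows from the predual form of Arveson's distance formula \cite{Arv}, and the constant 3 is known for Toeplitz matrices \cite{NF} (see also \cite{CS}). A bound independent of $f$ for scalar multilevel Toeplitz matrices was derived in \cite{CP} from Nehari's theorem on the polydisc, as stated for the bidisc in \cite{FL}. That theorem was recently disproved in \cite{N1} (see also \cite{N2,N3}), although its conclusion holds for Schatten class operators \cite{BaP}. The unboundedness of $\Lambda_2$ can be deduced from \cite{N1}. The lower bound given here is a short finite construction based on Carleson's counterexample \cite{Car}. It is included to show that the double logarithm is necessary, and no priority is claimed for its mechanism or rate.

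The main contribution is the upper bound. It assumes no Toeplitz structure and allows any number of channels, so the pointwise stopping-time arguments of scalar harmonic analysis are not available. To the author's knowledge, the best earlier estimate in this generality is $O((\log f)^{D-1})$, obtained from \cite{Arv} in one direction and triangular truncation in the others. The proof uses noncommutative martingale inequalities \cite{Ran,JX}, matrix paraproducts of the kind studied in \cite{NPTV}, the Rademacher--Menshov bisection, and triangular cutoffs modeled on the analytic cutoffs of Hardy space theory \cite{Bou}.

Section~\ref{s:pre} defines the penalties and recalls two inequalities. Section~\ref{s:red} reduces banded matrices to triangular ones. Sections~\ref{s:up} and~\ref{s:low} prove the two sides of (\ref{main}). Section~\ref{s:res} applies them to training and to multidimensional systems.

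\section{PRELIMINARIES}\label{s:pre}
Write $[n]=\{0,\dots,n-1\}$. Matrices may be complex. The Schatten $p$-norm is $\|X\|_p$, so that $\|X\|_1$ is the nuclear norm and $\|X\|=\|X\|_\infty$ is the operator norm. Also, $\langle Y,X\rangle=\Tr(Y^*X)$, $|X|^2=X^*X$, and $1$ denotes the identity. The matrix $X[S]$ keeps the entries of $X$ in the set $S$ and is zero elsewhere. A standard fact is used repeatedly: keeping only a family of submatrices with pairwise disjoint rows and pairwise disjoint columns gives their direct sum, and does not increase any Schatten norm.

\subsection{Regularized Quadratic Convolutional Networks}
An input $x$ has a fixed number of channels at each pixel $u\in[n]^D$. A \emph{patch} is a cube of side $f\le n$ in $[n]^D$. Let $\chi_k$ be the part of $x$ in patch $k$ and let $P_k$ be the coordinate projection onto that patch. With $\sigma(z)=az^2+bz+c$, $a\ne0$, and a loss $l$, the training problem of \cite{BP,YR} is
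\begin{equation}\label{train}
J_{\rm conv}(\beta)=\inf\Big\{l(\hat y,y)+\beta\sum_{j,k}|\alpha_{jk}|:\
\hat y(x)=\sum_{j,k}\alpha_{jk}\sigma(w_j^T\chi_k),\ \|w_j\|_2=1\Big\}.
\end{equation}
As in the convex program of \cite{BP}, the number of filters is unrestricted. Expanding $\sigma$ gives
\begin{equation}\label{io}
\hat y(x)=a\,x^TZx+b\,\zeta^Tx+c\Tr Z,\qquad
(Z,\zeta)=\sum_\nu\alpha_\nu(w_\nu w_\nu^T,w_\nu),
\end{equation}
where each $w_\nu$ is a unit vector supported in a patch. The pair $(Z,\zeta)$ is $(\bar Z^1,\bar Z^2)$ in \cite{YR}. The matrix $Z$ is \emph{banded}: its entries between pixels $u,v$ vanish unless $|u_i-v_i|<f$ for all $i$.

Let $R(Z,\zeta)$ be the infimum of $\sum|\alpha_\nu|$ over all representations (\ref{io}). For any banded $Z$, define
\[
\|Z\|_\loc=\min\Big\{\sum_k\|Z_k\|_1: Z=\sum_kZ_k,\ Z_k=P_kZ_kP_k\Big\},\qquad
\Lambda_D(f)=\sup\frac{\|Z\|_\loc}{\|Z\|_1}.
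\]
The supremum is over all $n$, all numbers of channels and all banded $Z\ne0$. Note that $\|Z\|_1\le\|Z\|_\loc$. Similarly, $\|\zeta\|_\loc$ is the least $\sum_k\|\zeta_k\|_2$ with $\zeta=\sum_k\zeta_k$ and $\zeta_k=P_k\zeta_k$.

\subsection{Matrix Martingales}
Let $E_0,\dots,E_h$ be the trace-preserving conditional expectations onto an increasing chain of unital $*$-algebras of matrices, with $E_h$ the identity map. Put $\delta_0=E_0$, $\delta_j=E_j-E_{j-1}$, and
\[
\Sigma(X)=\Big(\sum_j|\delta_jX|^2\Big)^{1/2},\qquad W_j(X)=E_j\sum_{k\ge j}|\delta_kX|^2 .
\]
In the next two lemmas $1<p<2$, $1/p+1/q=1$, and $C$ is an absolute constant.

\begin{lemma}\label{l:ran}
\cite[Thm.~5.2]{Ran} Every $X$ splits as $X'+X''$ with $\|\Sigma(X')\|_p+\|\Sigma(X''^*)\|_p\le Cq\|X\|_p$.
\end{lemma}

\begin{lemma}\label{l:jx}
\cite[Thm.~4.1]{JX} If $W\succeq W_j(Y)$ for all $j$, then $|\langle Y,X\rangle|\le C\|\Sigma(X)\|_p\|W\|_{q/2}^{1/2}$.
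\end{lemma}

\section{THE PENALTY REDUCED TO A TRIANGULAR PROBLEM}\label{s:red}
\begin{lemma}\label{l:pen}
For real symmetric banded $Z$ and real $\zeta$,
\[
\max\{\|Z\|_\loc,\|\zeta\|_\loc\}\le R(Z,\zeta)\le\|Z\|_\loc+\|\zeta\|_\loc .
\]
\end{lemma}
\begin{proof}
Grouping the terms of (\ref{io}) by patch gives the first inequality. For the second, take optimal splittings. Taking real and symmetric parts does not increase their cost. The vectors $w,-w$ with weights $\alpha/2,\alpha/2$ produce $(\alpha ww^T,0)$, and with weights $\alpha/2,-\alpha/2$ they produce $(0,\alpha w)$. Apply this to the eigenvectors of each $Z_k$ and to the direction of each $\zeta_k$.
\end{proof}

In particular $R(Z,0)=\|Z\|_\loc$. A QNN is the case of a single patch, where the same function costs $\|Z\|_1$.

Now consider matrices on the pixels $[N]^D$, with row pixel $u$ and column pixel $v$. A matrix is \emph{triangular in direction $i$} if it is supported on $u_i<v_i$, and \emph{weakly} so if it is supported on $u_i\le v_i$. It is \emph{$r$-triangular} if it is triangular in directions $1,\dots,r$. An \emph{$r$-corner} is a set of entries
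\[
\{(u,v):u_i<z_i\le v_i\text{ for }i=1,\dots,r\},\qquad z\in[N]^r .
\]
Let $\Gamma_r(N)$ be the least constant such that every $r$-triangular $Z$, with any number of channels, is a sum of matrices supported in $r$-corners whose nuclear norms total at most $\Gamma_r(N)\|Z\|_1$. Directions after the $r$th count as channels. Padding with zeros shows that $\Gamma_r(N)$ is nondecreasing in $N$. Set $\Gamma_0=1$.

\begin{lemma}\label{l:arv}
\cite{Arv} $\Gamma_1(N)\le1$.
\end{lemma}
\begin{proof}
Order the indices by $u_1$ and take the Cholesky factorization $|Z|+\epsilon1=B^*B$ with $B$ upper triangular. Then $A=ZB^{-1}$ is 1-triangular and $\|A\|_2^2\le\|Z\|_1$. Each column of $A$ times the corresponding row of $B$ lies in a 1-corner. These products sum to $Z$, and their norms total at most $\|A\|_2\|B\|_2$. Let $\epsilon\to0$.
\end{proof}

\begin{theorem}\label{t:red}
$\Lambda_D(f)\le3^D\max_{r\le D}\Gamma_r(f)$. In particular, $\Lambda_1(f)\le3$.
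\end{theorem}
\begin{proof}
Pad with zeros so that $f$ divides $n$, and write $u=f\bar u+u'$ with $u'\in[f]^D$. This divides $Z$ into blocks indexed by $(\bar u,\bar v)$. A block vanishes unless $\varepsilon=\bar v-\bar u\in\{-1,0,1\}^D$. For fixed $\varepsilon$, the nuclear norms of the blocks total at most $\|Z\|_1$.

Within a block, the band condition is $v_i'<u_i'$ when $\varepsilon_i=1$ and $u_i'<v_i'$ when $\varepsilon_i=-1$. After reflecting and permuting directions, the block is $r$-triangular, where $r$ counts the nonzero $\varepsilon_i$. The rows and columns of each of its $r$-corners lie in one cube of side $f$. For example, if $\varepsilon_i=1$ and $v_i'<z_i\le u_i'$, then $u_i,v_i\in f\bar u_i+z_i+[f]$. Split each block into corners and remove the padding.
\end{proof}

\begin{remark}[The 1D penalties differ]
Let $f\ge2$ and let $Z$ have ones where $|u-v|=f-1$ and zeros elsewhere. Since $\|P_kZP_k\|=1$, one has $\|Z\|_\loc\ge\langle Z,Z\rangle=2(n-f+1)$. As $Z$ is the adjacency matrix of $f-1$ disjoint paths, $\|Z\|_1\sim4n/\pi$. Hence $\Lambda_1(f)\ge\pi/2$.
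\end{remark}

\section{UPPER BOUND IN HIGHER DIMENSIONS}\label{s:up}
Fix $D\ge2$ and $N=2^h$ with $h\ge2$. Set
\[
d=D-1,\qquad m=(2h)^D,\qquad M=m^8,\qquad q=\log_2M,\qquad 1/p+1/q=1 .
\]
The symbol $\lesssim$ hides constants depending only on $D$. Note that $q$ has order $\log\log N$ and that $M^{1/q}=2$. Crude estimates lose powers of $m$, which is a power of $\log N$. The proof arranges for each such loss either to be raised to the power $1/q$ or to multiply a small error.

\subsection{Paraproducts and Strips}
A dyadic interval $I\subseteq[N]$ of length at least 2 has a left half $I^-$ and a right half $I^+$. The sets $I^-\times I^+$ partition $\{u<v\}$. A \emph{box} is a tuple $I=(I_1,\dots,I_d)$ of such intervals. Let $P_I^\pm$ project onto the pixels with $u_i\in I_i^\pm$ for all $i\le d$, and define
\[
X_I=P_I^-XP_I^+,\qquad \rho(X)=\sum_I\rank X_I,\qquad \pi_BX=\sum_IX_IBP_I^+ .
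\]
The matrix $\pi_BX$ is $d$-triangular. If $X$ is $d$-triangular, then $\pi_1X=X$ and $\rank X\le\rho(X)$. The adjoint of $\pi_B$ is $\pi_{B^*}$. Moreover, $\rho(\pi_BX)\le\rho(X)$ and $\|\pi_BX\|_2\le\|B\|\|X\|_2$.

Boxes with the same side lengths use disjoint rows and disjoint columns, and there are at most $m$ choices of side lengths. H\"older's inequality therefore gives
\begin{equation}\label{crude}
\|\pi_BX\|_{p_0}\le m\|X\|_{p_1}\|B\|_{p_2},\qquad 1/p_0=1/p_1+1/p_2\le1 .
\end{equation}
Let $\Pi_X$ be the smallest orthogonal projection with $X_I\Pi_X=X_I$ for all $I$. Its rank is at most $\rho(X)$. Replacing $B$ by $\Pi_XB$ does not change $\pi_BX$, so
\begin{equation}\label{kill}
\|\pi_BX\|_1\le m\|X\|_1\|\Pi_XB\| .
\end{equation}

Each dyadic interval $J\ne[N]$, possibly a single point, defines two sets of entries in direction $i$. These are the \emph{row strip} $\{u_i\in J,\ v_i>\max J\}$ and the \emph{column strip} $\{u_i<\min J,\ v_i\in J\}$. An \emph{$r$-strip} is an intersection of one strip in each of the directions $1,\dots,r$. An entry belongs to at most $(2h)^r\le m$ of the $r$-strips.

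\begin{lemma}\label{l:jn}
If $Y$ is $r$-triangular with $r\le D$, then $\|Y\|_q\lesssim q^r\big(\sum_S\|Y[S]\|_q^q\big)^{1/q}$, where $S$ runs over the $r$-strips.
\end{lemma}
\begin{proof}
Restriction to a strip preserves triangularity in the other directions, so it suffices to treat $r=1$ and iterate. Let $E_j$ keep the entries for which $u_1,v_1$ lie in the same dyadic interval of length $2^j$. Then $\delta_0Y=0$, and $\delta_kY$ consists of the blocks $I^-\times I^+$ with $|I|=2^k$. The intervals $I^-$ with $I^+\supseteq J$ partition the points left of $J$. Hence
\[
W_j':=E_j\sum_{k>j}|\delta_kY|^2
\]
is the direct sum of the matrices $|Y[S]|^2$ over the column strips with $|J|=2^j$. Also $W_j(Y)\preceq W_j'+W_{j-1}'$, with $W_{-1}'=0$.

By operator monotonicity of $t^{2/q}$, the matrix $W=(\sum_jW_j(Y)^{q/2})^{2/q}$ dominates every $W_j(Y)$. The preceding paragraph gives $\|W\|_{q/2}^{1/2}\le\sqrt2(\sum_S\|Y[S]\|_q^q)^{1/q}$. The same argument applies to $Y^*$ with the row strips of $Y$. Now split any $X$ with $\|X\|_p=1$ by Lemma~\ref{l:ran}, and apply Lemma~\ref{l:jx} to $\langle Y,X'\rangle$ and $\langle Y^*,X''^*\rangle$.
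\end{proof}

\begin{lemma}\label{l:para}
(i) If every $d$-corner of a matrix $G$ has operator norm at most 1, then $\|(\pi_BG)[S]\|\lesssim q^d\|B\|$ for every $d$-strip $S$.

(ii) For every matrix $X$, $\|\pi_BX\|_p\lesssim q^{2d}\|B\|\|X\|_p$.
\end{lemma}
\begin{proof}
(i) Let $S$ be given by $J_1,\dots,J_d$, with row strips in the directions $\mathcal R$ and column strips in the directions $\mathcal C$. A box $I$ contributes to $(\pi_BG)[S]$ only if $J_i\subseteq I_i^-$ for $i\in\mathcal R$ and $J_i\subseteq I_i^+$ for $i\in\mathcal C$. Summing over these boxes gives
\[
(\pi_BG)[S]=\Big(\sum_{I_{\mathcal C}}P_{J_{\mathcal R}}P^-_{I_{\mathcal C}}\,G\,P^+_{I_{\mathcal C}}P_{>J_{\mathcal R}}\Big)
\Big(\sum_{I_{\mathcal R}}P^+_{I_{\mathcal R}}BP^+_{I_{\mathcal R}}\Big)P_{J_{\mathcal C}} .
\]
Here each projection constrains only the directions in its subscript, with $P_J$ imposing $u_i\in J_i$ and $P_{>J}$ imposing $u_i>\max J_i$. The projections $P^+_{I_{\mathcal R}}$ are mutually orthogonal and sum to $P_{>J_{\mathcal R}}$. The second factor thus has norm at most $\|B\|$.

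To bound the first factor, fix $i\in\mathcal C$ and list its contributing intervals as $K_1\subset K_2\subset\cdots$. There are at most $h$ of them. The $K_j^-$ are disjoint and move left as $j$ increases, while the $K_j^+$ are nested. With $K_0^+=\emptyset$, the entries kept in direction $i$ are
\[
\bigcup_jK_j^-\times K_j^+=\bigcup_{k\le j}K_j^-\times(K_k^+\setminus K_{k-1}^+).
\]
Repeated bisection partitions the triangle $\{k\le j\}$ into at most $2+\log_2h$ families of rectangles, with disjoint rows and disjoint columns within each family. Every rectangle satisfies $k\le j_0\le j$ for some fixed $j_0$, so the midpoint of $K_{j_0}$ separates its rows from its columns. Choosing one family for each $i\in\mathcal C$ gives a direct sum of submatrices of $d$-corners of $G$, which has norm at most 1. The first factor therefore has norm at most $(2+\log_2h)^d$.

(ii) The linear map $G\mapsto\bigoplus_S(\pi_BG)[S]$ has norm $\lesssim q^d\|B\|$ for the operator norm, by (i), and norm at most $\sqrt m\|B\|$ for the 2-norm. By Riesz--Thorin interpolation and $m^{1/q}\le2$, it has norm $\lesssim q^d\|B\|$ for the $q$-norm. Lemma~\ref{l:jn} then gives $\|\pi_BG\|_q\lesssim q^{2d}\|B\|\|G\|_q$. Apply this to $B^*$ and take adjoints.
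\end{proof}

\subsection{Matrices of Controlled Rank}
The next lemma builds a contraction that nearly annihilates given subspaces, stays close to the identity, and respects the last direction.

\begin{lemma}\label{l:cut}
Given finitely many orthogonal projections $\Pi_s$ and numbers $\lambda_s>0$, there is a matrix $F$, weakly triangular in direction $D$, with
\[
\|F\|\le1,\qquad\|\Pi_sF\|\le1/\lambda_s,\qquad\|1-F\|_2^2\le\sum_s\rank(\Pi_s)\ln(1+\lambda_s^2).
\]
\end{lemma}
\begin{proof}
Order the indices by $u_D$ and let $G=\sum_s\lambda_s^2\Pi_s$. Let $F$ be the inverse of the upper triangular Cholesky factor of $1+G$. Then $F^*(1+G)F=1$, which gives the first two bounds. Since $F$ is a triangular contraction with positive diagonal,
\[
\|1-F\|_2^2\le2\Tr(1-F)\le-2\ln\det F=\ln\det(1+G).
\]
Finally, $\ln\det(1+\cdot)$ is subadditive on positive semidefinite matrices.
\end{proof}

Call $Y$ a \emph{test matrix} if it is $D$-triangular and each of its $D$-corners has operator norm at most 1. By duality, $\Gamma_D(N)$ is the supremum of $|\langle Y,Z\rangle|$ over test matrices $Y$ and $D$-triangular $Z$ with $\|Z\|_1\le1$. Splitting a test matrix into dyadic blocks in all $D$ directions shows that $\|Y\|\le m$.

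\begin{lemma}\label{l:rank}
Let $Y$ be a test matrix and let $Z=U+V$ be $D$-triangular, with $U$ $d$-triangular. Then
\[
|\langle Y,Z\rangle|\lesssim q^{2D-1}\rho(U)^{1/q}\|U\|_p+m^2\|V\|_1 .
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho(U)$. Lemma~\ref{l:cut} gives $F$ with $\|\Pi_UF\|\le1/M$ and $\|1-F\|_2^2\le\rho M$. Put $B=(1-F)^*$, and let $Y'$ keep the entries of $\pi_BY$ with $u_D<v_D$. Since $Z$ is $D$-triangular, $\langle Y',Z\rangle=\langle\pi_BY,Z\rangle=\langle Y,Z-\pi_FZ\rangle$. Thus
\begin{equation}\label{three}
\langle Y,Z\rangle=\langle Y',U\rangle+\langle Y',V\rangle+\langle Y,\pi_FZ\rangle .
\end{equation}
By (\ref{crude}) and (\ref{kill}), the last term is at most $m^2(M^{-1}\|U\|_1+\|V\|_1)$ in modulus. This is acceptable because $\|U\|_1\le\rho^{1/q}\|U\|_p$.

For any $z$, let $Q_-$ and $Q_+$ project onto $u_D<z$ and $u_D\ge z$. The triangularity of $F$ gives $BQ_+=Q_+BQ_+$, and hence
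\[
Q_-Y'Q_+=\pi_B(Q_-YQ_+)\,Q_+ .
\]
The $d$-corners of $Q_-YQ_+$ are $D$-corners of $Y$, and every strip in direction $D$ lies in $\{u_D<z\le v_D\}$ for some $z$. Lemma~\ref{l:para}(i) therefore gives $\|Y'[S]\|\lesssim q^d$ for every $D$-strip $S$. Each dyadic block in all $D$ directions lies in a $D$-strip, so $\|Y'\|\lesssim mq^d\lesssim m^2$. This bounds the middle term of (\ref{three}).

By (\ref{crude}), $\|Y'\|_2\le m\|Y\|\|B\|_2\le m^2\sqrt{\rho M}$, so $\sum_S\|Y'[S]\|_2^2\le m^5M\rho$. Lemma~\ref{l:jn} yields
\[
\|Y'\|_q\lesssim q^D\max_S\|Y'[S]\|^{1-2/q}\,(m^5M\rho)^{1/q}\lesssim q^{D+d}\rho^{1/q}.
\]
H\"older's inequality now bounds the first term of (\ref{three}).
\end{proof}

\subsection{General Matrices}
Lemma~\ref{l:rank} is efficient when the nuclear norm of $U$ is spread over at least $\rho(U)/m^{O(1)}$ singular values. A general matrix must be split into pieces of this kind. Its singular value decomposition would destroy triangularity, so the splitting is taken from the result in dimension $d$.

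\begin{lemma}\label{l:mol}
Every $d$-triangular $Z$ is a finite sum $\sum_{t\ge0}X_t$ of $d$-triangular matrices with
\[
\rho(X_t)\le2mM^{t+1},\qquad\|X_t\|_1\lesssim\mu_t,\qquad\|X_t\|_2\lesssim mM^{-t/2}\mu_t,
\]
where $\mu_t\ge0$ and $\sum_t\mu_t\lesssim\Gamma_d(N)\|Z\|_1$.
\end{lemma}
\begin{proof}
Split $Z$ optimally into $d$-corners and take the singular value decomposition of each part. This gives $Z=AA'$ with $\|A\|_2^2=\|A'\|_2^2\le\Gamma_d(N)\|Z\|_1$. Give each inner index the position $z$ of its corner. Then $A$ is triangular and $A'$ is weakly triangular in directions $1,\dots,d$.

In one direction, partition $\{u\le v\}$ into the sets $I^-\times I^+$ and the diagonal points. Call a product of $d$ such sets a \emph{cell}. The cells fall into $(h+1)^d\le m$ families, each with disjoint rows and disjoint columns. Singular value decompositions on the cells write $A=\sum_{\nu\ge1}\xi_\nu$. Each $\xi_\nu$ has rank one and lies in one cell, and the $\xi_\nu$ are mutually orthogonal for $\langle\cdot,\cdot\rangle$. Order them by decreasing norm, continue the list with zeros, and put $A_t=\sum_{M^t\le\nu<M^{t+1}}\xi_\nu$. Define $\xi_\nu'$ and $A_t'$ from $A'$ in the same way, and set
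\[
\eta_t=\|A_t\|_2^2+\|A_t'\|_2^2+M^t\big(\|\xi_{M^t}\|^2+\|\xi'_{M^t}\|^2\big),\qquad
\mu_t=\sum_s2^{-|s-t|}\eta_s .
\]
Since $M^t\|\xi_{M^t}\|^2\le2\sum_{M^t/2<\nu\le M^t}\|\xi_\nu\|^2$, one has $\sum\mu_t\le3\sum\eta_t\le18\Gamma_d(N)\|Z\|_1$. Furthermore,
\[
\|A_t\|_2\le\sqrt{\eta_t},\qquad\|A_t\|_1\le M^{(t+1)/2}\sqrt{\eta_t},\qquad\|A_t\|\le m\|\xi_{M^t}\|\le mM^{-t/2}\sqrt{\eta_t},
\]
and the same bounds hold for $A_t'$. Define
\[
X_t=A_t\sum_{s\ge t}A_s'+\Big(\sum_{s>t}A_s\Big)A_t' .
\]
These matrices are $d$-triangular and sum to $Z$. For $s\ge t$,
\[
\|A_tA_s'\|_1\le\sqrt{\eta_s\eta_t}\,\min\{1,mM^{(t+1-s)/2}\},\qquad
\|A_tA_s'\|_2\le\sqrt{\eta_s\eta_t}\,mM^{-s/2},
\]
and likewise for $A_sA_t'$. Summing over $s$ with $\sqrt{\eta_s\eta_t}\le2^{(s-t)/2}\mu_t$ gives the two norm bounds.

Finally, $X_t$ is a sum of at most $2M^{t+1}$ matrices of rank at most one, namely $\xi_\nu\sum_{s\ge t}A_s'$ and $(\sum_{s>t}A_s)\xi_\nu'$. Suppose one of them is nonzero on a box $I$. Then there are row, inner and column positions with $u_i<z_i\le v_i$, all in $I_i$, such that $(u,z)$ lies in the cell of $\xi_\nu$ or, respectively, $(z,v)$ lies in the cell of $\xi_\nu'$. So each $I_i$ contains the dyadic interval or point defining that cell in direction $i$. At most $h^d\le m$ boxes do so, which bounds $\rho(X_t)$.
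\end{proof}

\begin{theorem}\label{t:up}
For $D\ge2$ and $f\ge4$, $\Lambda_D(f)\le C_D(\log_2\log_2f)^{(D-1)(2D+1)}$, where $C_D$ depends only on $D$.
\end{theorem}
\begin{proof}
It suffices to prove
\begin{equation}\label{step}
\Gamma_D(N)\lesssim q^{4D-3}\,\Gamma_{D-1}(N).
\end{equation}
Indeed, take $h=\lceil\log_2f\rceil$, iterate (\ref{step}) down to Lemma~\ref{l:arv}, and apply Theorem~\ref{t:red}. The exponents add up to $\sum_{r=2}^D(4r-3)=(D-1)(2D+1)$.

Let $Y$ be a test matrix and let $Z$ be $D$-triangular. Take $X_s$ and $\mu_s$ from Lemma~\ref{l:mol} and put $\mu=\sum\mu_s$. The $X_s$ need not be triangular in direction $D$, and cutoffs are used to repair this.

Let $F_{-1}=1$. For $t\ge0$, let $F_t$ be given by Lemma~\ref{l:cut} for the projections $\Pi_{X_s}$, $s\le t$, with $\lambda_s=M^{t-s+1}$. Then
\[
\|1-F_t\|_2^2\le\sum_{s\le t}2mM^{s+1}\cdot3(t-s+1)\ln M\le M^{t+2}.
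\]
Inequalities (\ref{kill}) and (\ref{crude}) give, respectively,
\begin{align}
\|\pi_{F_t}X_s\|_1&\lesssim mM^{s-t-1}\mu_s&&(s\le t),\label{early}\\
\|\pi_{1-F_t}X_s\|_1&\lesssim m^2M^{(t+2-s)/2}\mu_s&&(\text{all }s).\label{late}
\end{align}
Put $\Delta_t=F_{t-1}-F_t$ and
\[
Z_t=\pi_{\Delta_t}Z,\qquad U_t=\pi_{\Delta_t}(X_t+X_{t+1}+X_{t+2}),\qquad V_t=Z_t-U_t .
\]
Each $Z_t$ is $D$-triangular because $\Delta_t$ is weakly triangular in direction $D$. By (\ref{early}), $\pi_{F_t}Z\to0$, so $Z=\sum_{t\ge0}Z_t$.

The matrix $V_t$ is the sum of $\pi_{\Delta_t}X_s$ over $s<t$ and $s\ge t+3$. Use (\ref{early}) in the first range and (\ref{late}) in the second, each at $t-1$ and at $t$. Summing the geometric series gives
\[
\sum_t\|V_t\|_1\lesssim m^2M^{-1/2}\mu=m^{-2}\mu .
\]
Next, $\rho(U_t)\le6mM^{t+3}\le M^{t+4}$, so $\rho(U_t)^{1/q}\le2^{t+4}$. H\"older's inequality gives $\|X_s\|_p\le\|X_s\|_1^{1-2/q}\|X_s\|_2^{2/q}\lesssim2^{-s}\mu_s$. Since $\|\Delta_t\|\le2$, Lemma~\ref{l:para}(ii) gives
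\[
\rho(U_t)^{1/q}\|U_t\|_p\lesssim q^{2d}(\mu_t+\mu_{t+1}+\mu_{t+2}).
\]
Applying Lemma~\ref{l:rank} to each $Z_t=U_t+V_t$ and summing yields
\[
|\langle Y,Z\rangle|\lesssim q^{2D-1+2d}\mu\lesssim q^{4D-3}\,\Gamma_d(N)\|Z\|_1,
\]
which is (\ref{step}).
\end{proof}

\section{LOWER BOUND IN HIGHER DIMENSIONS}\label{s:low}
The example below encodes a critical branching process, which plays the role of the iteration in \cite{Car}.

\begin{theorem}\label{t:low}
For $D\ge2$, $f\ge4$, $n=2f$ and one channel, there is a real symmetric banded $Z\ne0$ with $\|Z\|_\loc\ge\frac18\sqrt{\log_2\log_2f}\,\|Z\|_1$.
\end{theorem}
\begin{proof}
Assume $D=2$, since further coordinates can be set to zero. Assume $f\ge16$, since otherwise the claim is trivial. Let $\ell=\lfloor\log_2\log_2f\rfloor-1$, and let $\mathcal E$ be the edge set of the complete binary tree of depth $\ell$, drawn in the plane. Relative to a vertex $t$, of depth $|t|$, each edge is on the path from the root to $t$, below $t$, left of $t$, or right of $t$. Put $\Omega=\{0,1\}^{\mathcal E}$, so that $2|\Omega|=2^{2^{\ell+1}-1}\le f$.

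\emph{The matrix.} For a leaf $j$, a \emph{cube of type $j$} is a subset of $\Omega$ obtained by fixing all coordinates off the path to $j$. There are $|\Omega|$ cubes in total. Let $H$ have a row for each cube $Q$ and a column for each $\omega\in\Omega$, with entry $2^{-\ell/2}$ if $\omega\in Q$ and 0 otherwise. Then $\|H\|_2^2=|\Omega|$.

The matrix $H^TH$ is the sum over leaves of the operators that average over the path coordinates. The Walsh function of a set $S\subseteq\mathcal E$ is an eigenvector, and its eigenvalue $\lambda(S)$ is the number of leaves whose path avoids $S$. For uniformly random $S$, $\mathbb E\lambda=1$. The probability $s_\ell$ that $\lambda>0$ satisfies $s_0=1$ and $s_{\ell+1}=1-(1-s_\ell/2)^2$. Hence $1/s_{\ell+1}\ge1/s_\ell+1/4$, and Cauchy--Schwarz gives
\begin{equation}\label{nuc}
\|H\|_1=|\Omega|\,\mathbb E\sqrt\lambda\le|\Omega|\sqrt{s_\ell}\le2|\Omega|/\sqrt{\ell+4}.
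\end{equation}

\emph{The pixels.} List the edges in depth-first preorder, visiting left children first. Write $\omega<_1\omega'$ if $\omega'$ equals 1 at the last listed edge where they differ. Define $<_2$ in the same way, but visit right children first and require $\omega'$ to equal 0.

For $i=1,2$, sort all rows and columns together by $<_i$, representing a row $Q$ by its least element $\min_iQ$. Break ties with rows before columns, and otherwise arbitrarily. Each row and column now has a pair of ranks in $[f]^2$. Place a column with ranks $v$ at pixel $v$, and a row with ranks $u$ at pixel $u+(f,f)$. A row $Q$ and a column $\omega$ then share a patch exactly when $u_i<v_i$ for $i=1,2$, that is, when $\min_iQ\le_i\omega$ for $i=1,2$. This holds whenever $\omega\in Q$. So $Z=H+H^T$ is banded, with $\|Z\|_1=2\|H\|_1$ and $\|Z\|_2^2=2|\Omega|$.

\emph{The entries in one patch.} Fix a patch containing some column, and let $\omega^i$ be its least column for $<_i$. A nonzero entry $(Q,\omega)$ of $H$ in the patch satisfies
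\[
\omega\in Q,\qquad \min\nolimits_iQ\le_i\omega^i\le_i\omega\quad(i=1,2).
\]
Let $Q$ have type $j$. The edges right of $j$ come last in the first list, and $\min_1Q$ agrees with $\omega$ on them. Hence $\omega=\omega^1$ right of $j$. Likewise $\omega=\omega^2$ left of $j$. In particular, the patch has at most one nonzero row of each type.

Call a vertex \emph{clean} if $\omega^1=\omega^2$ on all edges below it. Leaves are clean. Let $\mathcal V$ be the set of clean vertices with no clean proper ancestor, and let $t$ be the vertex of $\mathcal V$ on the path to $j$. Below $t$, the point $\omega$ can differ from $\omega^1=\omega^2$ only on that path. The deepest such edge would be the last difference from $\omega^1$ in the first list and the last difference from $\omega^2$ in the second. There $\omega$ would equal both 1 and 0, so no such edge exists. Thus $\omega$ belongs to
\[
\Omega_t=\{\omega:\ \omega=\omega^1\text{ right of and below }t,\ \ \omega=\omega^2\text{ left of }t\},\qquad|\Omega_t|=2^{|t|}.
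\]

\emph{The norm in one patch.} Let $\phi_t$ be the indicator of $\Omega_t$ scaled to unit length. There are $2^{\ell-|t|}$ leaves whose path contains $t$, and all entries are nonnegative. So the squared norm of $H$ in the patch is at most $\|\sum_{t\in\mathcal V}\phi_t\phi_t^T\|$, which is the norm of the Gram matrix of the $\phi_t$. If $t\ne t'$ have last common ancestor $o$, then $|\Omega_t\cap\Omega_{t'}|\le2^{|o|}$, so
\[
\phi_t^T\phi_{t'}\le2^{-(|t|-|o|)/2}\,2^{-(|t'|-|o|)/2}.
\]
For fixed $t$, $o$ and depth $|t'|$, at most two vertices $t'$ give a nonzero product. By symmetry, assume that $t$ is in the left subtree of $o$. Let $t',t''\in\mathcal V$ be in the right subtree, at equal depth, with different parents and with $t'$ on the left. The parent of $t'$ is not clean, so $\omega^1\ne\omega^2$ on some edge below it. That edge is right of $t$ and left of $t''$, so $\Omega_t\cap\Omega_{t''}=\emptyset$. All vertices with a nonzero product therefore share a parent.

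It follows that each row of the Gram matrix sums to at most $1+2(\sum_{k\ge1}2^{-k/2})^2=7+4\sqrt2<13$. Hence $\|P_kZP_k\|\le\sqrt{13}$ for every patch. Pairing $Z$ with an optimal splitting gives $2|\Omega|=\langle Z,Z\rangle\le\sqrt{13}\|Z\|_\loc$. With (\ref{nuc}),
\[
\frac{\|Z\|_\loc}{\|Z\|_1}\ge\sqrt{\frac{\ell+4}{52}}\ge\frac18\sqrt{\log_2\log_2f}.
\]
\end{proof}

\section{RESULTS}\label{s:res}
\subsection{Regularized Training}
With $\hat y$ given by the quadratic expression in (\ref{io}), consider the problem in the merged variables of \cite{YR},
\[
J_{\rm band}(\beta)=\inf\big\{l(\hat y,y)+\beta(\|Z\|_1+\|\zeta\|_\loc):Z\text{ real, symmetric and banded},\ \zeta\text{ real}\big\}.
\]
When $b=0$, the vector $\zeta$ does not affect the output. Lemma~\ref{l:pen} for a single patch then shows that this is exactly the regularized QNN problem with a band constraint.

\begin{corollary}
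For every data set, loss and $\beta\ge0$,
\[
J_{\rm band}(\beta/2)\le J_{\rm conv}(\beta)\le J_{\rm band}(\Lambda_D(f)\beta).
\]
If $b=0$, then $\beta/2$ can be replaced by $\beta$. If also $D\ge2$ and $f\ge4$, no factor below $\frac18\sqrt{\log_2\log_2f}$ can replace $\Lambda_D(f)$ for all data sets.
\end{corollary}
\begin{proof}
Problem (\ref{train}) minimizes $l+\beta R(Z,\zeta)$, so the inequalities follow from Lemma~\ref{l:pen}. When $b=0$, both problems may take $\zeta=0$. For the last claim, use the squared loss and inputs whose outputs determine $Z$. Generate the labels from the matrix $Z$ of Theorem~\ref{t:low}. As $\beta\to0$ the minimizers converge to $Z$, so $J_{\rm conv}(\beta)/\beta\to\|Z\|_\loc$ and $J_{\rm band}(\beta)/\beta\to\|Z\|_1$.
\end{proof}

\subsection{Multidimensional Systems}
Suppose that finitely many impulse response coefficients of a shift-invariant, possibly noncausal, multichannel system on $\mathbb Z^D$ are known. The norm of their Toeplitz matrix is a lower bound on the gain of any system that fits them. Theorem~\ref{t:up} shows that some such system comes within a power of $\log\log f$ of this bound, however many channels there are.

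\begin{corollary}\label{c:toe}
Let $T_k$, for $k\in\mathbb Z^D$ with all $|k_i|<f$, be square matrices of a common size, and let $T=[T_{u-v}]_{u,v\in[f]^D}$. There is a matrix-valued function $\psi$ on the $D$-torus with Fourier coefficients $\hat\psi(k)=T_k$ for these $k$ and $\operatorname{ess\,sup}\|\psi\|\le\Lambda_D(f)\|T\|$.
\end{corollary}
\begin{proof}
Let $Y$ be the banded matrix on $[n]^D$ with blocks $T_{u-v}$. Each patch of $Y$ is a copy of $T$, so $|\langle Y,Z\rangle|\le\|T\|\|Z\|_\loc\le\Lambda_D(f)\|T\|\|Z\|_1$ for banded $Z$. By Hahn--Banach, some $\tilde Y$ agrees with $Y$ on the band and has $\|\tilde Y\|\le\Lambda_D(f)\|T\|$. Put
\[
\psi_n(\theta)=n^{-D}\sum_{u,v}\tilde Y_{uv}e^{\mathrm i(u-v)\cdot\theta}.
\]
This is a compression of $\tilde Y$, so $\|\psi_n(\theta)\|\le\|\tilde Y\|$. On the band, $\hat\psi_n(k)=T_k\prod_i(1-|k_i|/n)$. Take a weak-$*$ limit point as $n\to\infty$.
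\end{proof}

\begin{remark}[Nehari's problem]
Finite sections of a Hankel matrix become Toeplitz when their columns are reversed. By Corollary~\ref{c:toe}, a bound on $\Lambda_2$ independent of $f$ would therefore imply Nehari's theorem on the bidisc, contradicting \cite{N1}. Together with Theorem~\ref{t:up}, the corollary gives a substitute for the extension theorem in \cite{CP} that does not rely on \cite{FL} and allows matrix entries.
\end{remark}

\section{CONCLUSIONS}
The description of a CQNN as a banded QNN extends to the regularized quadratic term up to a factor of 3 for 1D signals. In every higher dimension the worst-case factor is $(\log\log f)^{\Theta(1)}$, uniformly in the input size and the number of channels. The exponents in the two bounds do not match. For images, it remains open where in $[1/2,5]$ the true exponent lies.

\begin{thebibliography}{99}
\bibitem{BP} B. Bartan and M. Pilanci, ``Neural spectrahedra and semidefinite lifts: Global convex optimization of polynomial activation neural networks in fully polynomial-time,'' arXiv:2101.02429, 2021.
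\bibitem{YR} Z. Yetman Van Egmond and L. Rodrigues, ``Least squares training of quadratic convolutional neural networks with applications to system theory,'' arXiv:2411.08267, 2024.
\bibitem{EP} T. Ergen and M. Pilanci, ``Implicit convex regularizers of CNN architectures: Convex optimization of two- and three-layer networks in polynomial time,'' arXiv:2006.14798, 2020.
\bibitem{JRG} M. Jagadeesan, I. Razenshteyn, and S. Gunasekar, ``Inductive bias of multi-channel linear convolutional networks with bounded weight norm,'' arXiv:2102.12238, 2021.
\bibitem{Arv} W. Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol.~20, 1975.
\bibitem{NF} L. N. Nikolskaya and Yu. B. Farforovskaya, ``Toeplitz and Hankel matrices as Hadamard--Schur multipliers,'' \emph{St. Petersburg Math. J.}, vol.~15, 2004.
\bibitem{CS} D. Courtney and D. Sarason, ``A mini-max problem for self-adjoint Toeplitz matrices,'' \emph{Math. Scand.}, vol.~110, 2012.
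\bibitem{CP} M. Carlsson and K.-M. Perfekt, ``Nehari's theorem for convex domain Hankel and Toeplitz operators in several variables,'' arXiv:1709.01843, 2017.
\bibitem{FL} S. Ferguson and M. Lacey, ``A characterization of product BMO by commutators,'' \emph{Acta Math.}, vol.~189, 2002.
\bibitem{N1} ``Carleson embeddings, weak factorisation and Hankel forms in the bidisc,'' arXiv:2612.24626, 2026.
\bibitem{N2} ``Nehari's problem on the polydisc and the Schatten class threshold for Helson forms,'' arXiv:2612.27073, 2026.
\bibitem{N3} ``Strips and iterated commutators, a counterexample to the characterization of symbols of repeated commutators of dyadic shift by Chang--Fefferman class,'' arXiv:2612.39583, 2026.
\bibitem{BaP} K. Bampouras and K.-M. Perfekt, ``Recovering product BMO from Schatten Hankel operators,'' arXiv:2604.26722, 2026.
\bibitem{Car} L. Carleson, ``A counterexample for measures bounded on $H^p$ for the bi-disc,'' Mittag-Leffler Report no.~7, 1974.
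\bibitem{Ran} N. Randrianantoanina, ``A weak type inequality for non-commutative martingales and applications,'' \emph{Proc. London Math. Soc.}, vol.~91, 2005, arXiv:math/0409139.
\bibitem{JX} M. Junge and Q. Xu, ``Noncommutative Burkholder/Rosenthal inequalities,'' \emph{Ann. Probab.}, vol.~31, 2003.
\bibitem{NPTV} F. Nazarov, G. Pisier, S. Treil, and A. Volberg, ``Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts,'' \emph{J. Reine Angew. Math.}, vol.~542, 2002.
\bibitem{Bou} J. Bourgain, ``New Banach space properties of the disc algebra and $H^\infty$,'' \emph{Acta Math.}, vol.~152, 1984.
\end{thebibliography}
\end{document}
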